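\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convex Pricing Networks Need Exponential Size,\\ Even for One Buyer with Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truthful mechanism can be described by a convex pricing rule instead of a list of options. Ma, Wang, Duan, Cheng and Deng proposed to represent this rule by a convex neural network, and argued that doing so avoids the curse of dimensionality. We prove that in the worst case it does not, even for one additive buyer with independent values. There is a constant $c>0$ such that, for every small $\varepsilon$, some product distribution on $\lceil1/\varepsilon\rceil$ goods requires $\exp(\Omega(\varepsilon^{-c}))$ neurons to earn a $1-\varepsilon$ fraction of the optimal revenue.

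The bound is unconditional. It allows any depth, any real weights and any convex nondecreasing activations. It also holds for all linear and second-order cone programs, and for semidefinite programs with small blocks. The main step is a universality theorem: with polynomially many independent goods, one can force every nearly optimal mechanism to solve a prescribed convex regression problem.
\end{abstract}

\section{Introduction}

Differentiable economics searches for good mechanisms within a parameterized family. Truthful architectures such as RochetNet \cite{DFNPR}, MenuNet \cite{STZ} and GemNet \cite{WJP} store a finite menu of lotteries and prices. Ma et al.\ \cite{TEDI} replace the menu by a \emph{pricing rule}, a convex function that gives a price to every outcome. Their method, TEDI, computes this function with a Partial GroupMax Network. They establish truthfulness and expressiveness. They also claim \emph{dimension-insensitivity}, meaning good performance with polynomial resources, and support this claim by experiments and by the following example.

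\begin{example}[Selling Separately]\label{eg:sep}
Let the values of $m$ goods be independent and uniform on $\{0,1\}$. The pricing rule $p(x)=x_1+\dots+x_m$ is optimal and has $m$ parameters. As a menu, the same mechanism has $2^m$ entries.
\end{example}

Is this saving available for every product distribution? At a fixed relative loss there is little to save, since Lin, Shi and Xie \cite{LSX} recently showed that menus of size $O(m)$ suffice. The curse appears at high accuracy. Babaioff, Gonczarowski and Nisan \cite{BGN} proved that a loss of $1/m$ requires menus of size $2^{\Omega(m)}$. However, their hard mechanism sells the goods separately, so it is trivial as a pricing rule. They asked whether some stronger description language earns more revenue at polynomial size. Convex networks are a natural candidate, and so are the more general descriptions below.

\begin{definition}[Lift (Informal)]
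A pricing rule has a small \emph{lift} if it is the value of a convex program with few constraints, each of which involves few linear forms in the variables.
\end{definition}

\subsection{Our Contributions}

We show that none of these languages removes the curse.

\begin{itemize}
\item \emph{An exponential lower bound} (Theorem~\ref{thm:main}). For some product distribution on $m$ goods, every lift with at most $\exp(m^{c})$ constraints, each involving at most $m^c$ linear forms, loses a $1/m$ fraction of the optimal revenue. Networks of polynomial size lose a $1/\mathrm{polylog}(m)$ fraction in the worst case. To our knowledge, no superpolynomial lower bound was known for linear programs or convex networks in this setting.
\item \emph{Universality of independent goods} (Theorem~\ref{thm:embed}). Given a threshold network $\lambda$ with one hidden layer, we construct polynomially many independent goods with the following property. In every nearly optimal mechanism, a slice of the buyer's utility function is a nearly best convex approximation of $\lambda$.
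\end{itemize}

The second result carries most of the work. To derive the first, we adapt a moment method of Fawzi \cite{Fawzi} and of Song and Parrilo \cite{SP}. Related works are discussed in Appendix~\ref{app:related}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Preliminary}

One buyer has a type $t\in[0,1]^m$ drawn from a distribution $\mathcal F$. An outcome $x\in[0,1]^m$ lists the probability of receiving each good, and is worth $\ip tx$ to her. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $a^+=\max(a,0)$. Logarithms are natural.

\begin{definition}[Truthful Mechanisms]
A truthful mechanism is a measurable pair $(U,x)$, consisting of a utility function $U\ge0$ and an allocation rule $x$ with values in $[0,1]^m$, such that
\begin{equation}\label{eq:IC}
S(t,t'):=U(t)-U(t')-\ip{x(t')}{t-t'}\ \ge\ 0\qquad\text{for all }t,t'.\tag{IC}
\end{equation}
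We call $S$ its \emph{slack}. Its revenue is $\E_{\mathcal F}[\ip t{x(t)}-U(t)]$, and $\OPT(\mathcal F)$ is the supremum of the revenue.
\end{definition}

A \emph{pricing rule} is a lower semicontinuous convex function $p:[0,1]^m\to\R\cup\{+\infty\}$ with $p(0)\le0$. It induces a truthful mechanism with $U(t)=\max_x\{\ip tx-p(x)\}$, where $x(t)$ is a maximizer. We allow any measurable tie-breaking.

A truthful mechanism on a bounded set extends to $\R^m$: offer the closure of its set of options, together with the null option. We therefore regard all mechanisms as defined on $\R^m$. The function $U$ is then convex and nondecreasing, and $x=\nabla U$ almost everywhere.

\begin{definition}[Lift]
A pricing rule $p$ has an $(r,\rho)$-\emph{lift} if there are affine maps $A_1,\dots,A_r$ into $\R^\rho$ and convex sets $C_1,\dots,C_r\subseteq\R^\rho$ such that
\[
\{(x,a):x\in[0,1]^m,\ a\ge p(x)\}=\{(x,a):\exists y\ \ A_i(x,a,y)\in C_i\text{ for all }i\}.
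\]
The dimension of $y$, the coefficients of the $A_i$ and the sets $C_i$ are unrestricted.
\end{definition}

\begin{example}[Convex Networks]\label{eg:net}
In a convex network, each hidden unit applies a convex nondecreasing function to affine forms in $x$ and in earlier units. All coefficients on hidden units, including those in the output, are nonnegative. Introduce a variable for each unit, and relax its defining equation to ``$\ge$''. By monotonicity, the least feasible output is the value of the network \cite{AXK,HL}.

A maximum of $E$ forms gives $E$ linear inequalities. A log-sum-exp of $E$ forms splits into $E-1$ binary ones, each of dimension $3$. A scalar activation gives one constraint of dimension $2$. Count each affine form as a neuron. Then a GroupMax network (hard or soft) or an input convex network with $w$ neurons has a $(w+m+1,3)$-lift.
\end{example}

Linear programs have $\rho=1$. They include finite menus, after convexification. A second-order cone splits into three-dimensional ones, and a semidefinite block of order $b$ has $\rho\le b^2$.

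\subsection{Characterization Results}

We use one property of lifts, a version of the factorization theorems of Yannakakis \cite{Yan} and of Gouveia, Parrilo and Thomas \cite{GPT}. A function of $(t,t')$ has \emph{rank at most $k$} if it is a sum of $k$ products $f(t)f'(t')$.

\begin{lemma}[Slack Decomposition]\label{lem:slack}
If a pricing rule has an $(r,\rho)$-lift, then the slack of any mechanism it induces is a sum of $r$ nonnegative functions, each of rank at most $\rho+1$.
\end{lemma}

A \emph{slice} of $U$ is a function $V(s)=\beta U(A(s))+\ell(s)$ on $\R^d$, where $\beta>0$ and $A,\ell$ are affine. A slice is convex. With the subgradients inherited from $x$, its slack is $\beta S(A(s),A(s'))$. Hence the decomposition passes to slices.

\section{Design of the Hard Instance}

\begin{theorem}[Main Theorem]\label{thm:main}
There are constants $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon<\varepsilon_0$ and $m\ge1/\varepsilon$, there is a product distribution $\mathcal F$ on $[0,1]^m$ such that, if a pricing rule with an $(r,\rho)$-lift earns at least $(1-\varepsilon)\OPT(\mathcal F)$, then
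\[
\rho+\log r\ \ge\ \varepsilon^{-c}.
\]
\end{theorem}

The proof faces two difficulties.

\textbf{Challenge 1: Controlling the Optimum under Independence.} With correlated values, one can put types exactly where they force a complicated mechanism. A product distribution contains all combinations of its coordinates, and offers no such direct control. We regain it in three steps (Sections~\ref{sec:amp}--\ref{sec:embed}).

\textbf{Challenge 2: Hardness on Average.} Near-optimality constrains a mechanism only on typical types. We therefore need a convex function that small lifts cannot imitate even on average (Section~\ref{sec:sep}).

During the construction, values may exceed $1$. We rescale them at the end.

\subsection{Discounting Welfare}\label{sec:amp}

Revenue is welfare minus the buyer's utility. One extra good lets us give the first term any smaller weight. For $\mu\in(0,1)$, define
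\[
\mathcal A_\mu(U,x)=\E_{\mathcal F}[\mu\ip t{x(t)}-U(t)].
\]
A solution is \emph{$\tau$-optimal} for an objective if its value is at least the supremum minus $\tau$.

\begin{lemma}\label{lem:amp}
Let $\mathcal F$ be a distribution on $[0,R]^m$, and let $\mu\in(0,1)$ and $\tau>0$. There is a distribution $\mathcal F_0$ on $[0,mR+2(mR)^2/\tau]$ with an atom $v_0$ such that the following holds. If a mechanism is $\tau/2$-optimal for revenue under $\mathcal F_0\times\mathcal F$, then its restriction to the value $v_0$ of the extra good is $\tau$-optimal for $\mathcal A_\mu$.
\end{lemma}

\subsection{Coupling Several Mechanisms}\label{sec:couple}

The next step makes the seller choose several mechanisms for the same $d$ \emph{data goods}, under an objective that we control.

\begin{definition}[Coupled Problem]\label{def:coupled}
Let $Q>0$, and let $\nu$ be a product distribution on $\mathcal S=\prod_{j=1}^d[-Q,H_j]$, where $H_j\ge Q+1$. Coordinate $j$ equals $H_j$ with probability $\kappa_j>0$ and otherwise lies in $[-Q,Q]$. Let $D\ge2\sum_j(H_j+Q)$ and $\pi\in(0,1]$. Let $c_0,\dots,c_K$ be convex Lipschitz functions on $[0,D]$ that are nondecreasing on $[D/2,D]$.

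A \emph{branch} is a measurable pair $u:\mathcal S\to[0,D]$, $x:\mathcal S\to[0,1]^d$ satisfying \eqref{eq:IC} on $\mathcal S$. The coupled problem is to choose branches $(u_k,x^k)_{k=0}^K$ maximizing
\[
J=\sum_{k}\E_\nu\big[|x^k|_1-c_k(u_k)\big]-\pi\sum_{k<l}\E_\nu\max(u_k,u_l).
\]
\end{definition}

\begin{lemma}\label{lem:couple}
Fix a coupled problem and $\delta>0$. Let $L\ge2$ bound $d$, $K$, $D$, $1/\pi$, $1/\delta$, all $1/\kappa_j$ and the Lipschitz constants of the $c_k$. There are a product distribution $\mathcal F$ on $[0,R]^{d+K+1}$ and $\mu,\tau\in(0,1)$, with $R,1/\mu,1/\tau\le L^{O(1)}$, such that the following holds. Every mechanism $(U,x)$ that is $\tau$-optimal for $\mathcal A_\mu$ yields a $\delta$-optimal solution of the coupled problem of the form
\[
u_k(s)=U\big(t^k+(s,0)\big)-\mathrm{const}_k,
\]
for fixed points $t^0,\dots,t^K$.
\end{lemma}

Branch $k$ serves the buyers who want a rare \emph{control good} $k$. The distribution of that good's value determines $c_k$. A buyer who wants two control goods can imitate either branch, and the rent she must be left produces the term $\max(u_k,u_l)$.

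\subsection{Embedding Convex Regression}\label{sec:embed}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. A \emph{threshold network of complexity $Q$} is a function
\[
\lambda(s)=\lambda_0-\omega\sum_{k=1}^K\one[\ip{a_k}s<\theta_k],
\]
where the $a_k$ are unit vectors, $\omega>0$, and $d,K,|\lambda_0|,\omega,1/\omega,|\theta_k|\le Q$.

\begin{theorem}[Universality of Independent Goods]\label{thm:embed}
There are constants $C\ge2$ and $Q_0$ with the following property. For every threshold network $\lambda$ of complexity $Q\ge Q_0$, there is a product distribution $\mathcal F$ on $[0,1]^{d+K+2}$ such that, whenever a truthful mechanism earns at least $(1-Q^{-C})\OPT(\mathcal F)$, its utility function has a $Q^C$-Lipschitz slice $V$ with
\[
\E_\gamma(V-\lambda)^2\ \le\ \E_\gamma(W-\lambda)^2+1/Q
\]
for every convex $Q$-Lipschitz $W:\R^d\to\R$ with $|W(0)|\le Q$.
\end{theorem}

The idea is to choose $c_1,\dots,c_K$ so that branch $k$ is forced to be close to a prescribed affine function. Branch $0$ has a quadratic cost, which keeps it near another affine function, and $V$ is its rescaled deviation. The term $\max(u_0,u_k)$ pushes $u_0$ down where $u_0>u_k$, which is approximately the $k$-th halfspace. Together with a constant term, these forces add up to $\lambda$.

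\subsection{Separating Small Lifts from Convex Functions}\label{sec:sep}

Let $d=N^2+2N$, and write $s=(G,g,h)$ with $G\in\R^{N\times N}$ and $g,h\in\R^N$. Define
\[
P_3(s)=g^\top Gh,\qquad P_2(s)=|s|^2-d.
\]
For a convex function $V$, the quantity $\E_\gamma[VP_2]$ is its average slack. A small lift cannot correlate with $P_3$ much beyond this quantity, while a general convex function can do so by a factor of order $\sqrt N$.

\begin{proposition}\label{prop:sep}
\textup{(a)} Let $V$ be an $L_0$-Lipschitz slice of the utility function of a pricing rule with an $(r,\rho)$-lift. Then $\E_\gamma[VP_2]\ge0$, and for every even integer $q\ge\max\{2,\log r,2\log(1+3L_0\sqrt d)\}$,
\[
|\E_\gamma[VP_3]|\ \le\ e^2(\rho+1)\,q^{3/2}\,\big(1+\E_\gamma[VP_2]\big).
\]
\textup{(b)} There is a convex $2$-Lipschitz function $W$ with $W(0)=0$ and
\[
\E_\gamma[WP_3]\ge N/128,\qquad \E_\gamma[WP_2]\le3\sqrt N,\qquad \E_\gamma W^2\le16N.
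\]
\end{proposition}

Theorem~\ref{thm:main} follows by embedding a threshold network close to $P_3-\frac{\sqrt N}{1000}P_2$.

\subsection{Consequences for TEDI}

Take $\varepsilon=1/m$ and $\varepsilon=(\log m)^{-3/c}$ in Theorem~\ref{thm:main}. With Example~\ref{eg:net}, this gives the following.

\begin{corollary}
For all large $m$, there is a product distribution on $m$ goods under which every network of Example~\ref{eg:net} with at most $\exp(m^{c/2})$ neurons loses a $1/m$ fraction of the optimal revenue. There is also one under which every such network with at most $m^{\log m}$ neurons loses a $(\log m)^{-3/c}$ fraction.
\end{corollary}

The corollary extends to any number of independent buyers with this distribution, when supply is unlimited and costless. Indeed, once the other types are fixed, a partially convex network is a convex network, however its weights were generated.

\begin{remark}[Approximate Inference]
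Inexact best responses do not help. Suppose that a possibly random choice $\tilde x(t)$ has expected regret at most $\delta$ under $p$. Let $x^*(t)$ be an exact choice under $(1-\eta)p$, which has a lift of the same size. Adding the two optimality inequalities gives the standard bound $\E\,p(x^*)\ge\E\,p(\tilde x)-\delta/\eta$. Take $\eta=\varepsilon/3$. Then the bound of Theorem~\ref{thm:main} also holds whenever $\E\,p(\tilde x)\ge(1-\varepsilon/3)\OPT$ and $\delta\le\varepsilon^2\OPT/9$.
\end{remark}

\section{Conclusions and Future Works}

At loss $1/m$, menus of size $\exp(O(m\log m))$ suffice for every product distribution \cite{BGN}. We have shown that convex networks and linear programs can require size $\exp(m^{\Omega(1)})$. Thus the saving in Example~\ref{eg:sep} does not extend to all independent values. The obstacle lies in the representation, so no training method removes it.

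This is a worst-case result, and it does not contradict the experiments of \cite{TEDI}. Our exponent $c$ is small, and our marginals are highly heterogeneous. We leave open the case of identically distributed goods. We also leave open semidefinite programs with one large block, and networks whose convexity is not enforced by their architecture.

\appendix
\section{Omitted Contents}
\subsection{Related Works}\label{app:related}

\paragraph{Size of Nearly Optimal Mechanisms.} Hart and Nisan \cite{HN} introduced menu size. They, and Dughmi, Han and Nisan \cite{DHN}, proved strong lower bounds that rely on correlated values. For independent values, the closest lower bound is the one for menus in \cite{BGN}. Kothari et al.\ \cite{KMSSW} studied menus compressed by symmetry, and \cite{LSX} gives linear-size menus at every fixed loss. Theorem~\ref{thm:main} shows that any bound of the form $f(\varepsilon)\,\mathrm{poly}(m)$ needs $f(\varepsilon)\ge\exp(\varepsilon^{-\Omega(1)})$, even if menus are replaced by linear programs.

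\paragraph{Computational Hardness.} Daskalakis, Deckelbaum and Tzamos \cite{DDT} proved that finding and running an exactly optimal mechanism for independent values is \#P-hard. Our result tolerates an inverse-polynomial loss and needs no complexity assumption, but applies only to lifts. Lemma~\ref{lem:amp} uses the classical gain from adding a bundle to separate offers \cite{MMW}.

\paragraph{Representation of Convex Functions.} Hertrich and Loho \cite{HL} transferred extension complexity bounds to input convex networks. Braun et al.\ \cite{BFPS} showed that some spectrahedra have no small polyhedral approximation. Fawzi \cite{Fawzi} used hypercontractivity to prove this for the semidefinite cone, and Song and Parrilo \cite{SP} treated small semidefinite blocks and average-case approximation. Proposition~\ref{prop:sep}(a) adapts their method to the slack of a convex function and to arbitrary low-dimensional constraints. In all these works the object to be represented is prescribed, whereas a seller may use any mechanism with good revenue. Theorem~\ref{thm:embed} bridges this difference.

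\section{Omitted Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:slack}}

Let $\mathcal Z$ be the set of feasible points $\zeta=(x,a,y)$ of the lift, and let $\mathcal Z_i=A_i^{-1}(A_i(\mathcal Z))$. Since $A_i(\mathcal Z)\subseteq C_i$, we have $\mathcal Z=\bigcap_i\mathcal Z_i$. A relative interior point of $\mathcal Z$ lies in the relative interior of every $\mathcal Z_i$ \cite[Theorems 6.6 and 6.7]{Roc}. Hence each normal cone of $\mathcal Z$ is the sum of the normal cones of the $\mathcal Z_i$ at the same point \cite[Corollary 23.8.1]{Roc}.

For each $t$, choose $\zeta(t)\in\mathcal Z$ that projects to $(x(t),p(x(t)))$. It maximizes the linear function $f_t(\zeta)=\ip tx-a$ over $\mathcal Z$. So $f_t=\sum_if_{t,i}$, where $f_{t,i}$ is linear and is maximized over $\mathcal Z_i$ at $\zeta(t)$. Put
\[
S_i(t,t')=f_{t,i}(\zeta(t))-f_{t,i}(\zeta(t'))\ge0.
\]
Then $\sum_iS_i=S$. The set $\mathcal Z_i$ is invariant under translation by the kernel of the linear part of $A_i$, so $f_{t,i}$ vanishes on this kernel. Thus $f_{t,i}$ is a combination of $\rho$ fixed linear forms, and $S_i$ has rank at most $\rho+1$. \qed

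\subsection{Proof of Lemma~\ref{lem:amp}}

Put $v_1=2(mR)^2/\tau$, $v_0=(1-\mu)v_1$ and $v_2=v_1+mR$. The extra value $v$ equals $v_0$ with probability $\mu$. Otherwise it lies in $[v_1,v_2]$, with $\Pr[v\ge a]=v_0/a$ for $a\in[v_1,v_2]$. No posted price for this good earns more than $v_0$. Let $C_0=v_0+(1-\mu)\E|t|_1$.

\paragraph{Upper bound.} Take any mechanism, and let $z$ be its allocation of the extra good. For fixed $t$, the utility $U(v,t)-U(v_0,t)$ and the allocation $z(v,t)$ form a truthful mechanism for one good on $[v_0,v_2]$. A posted price is optimal for one good \cite{Mye}, so
\[
\E_v[vz(v,t)-U(v,t)]\le v_0-U(v_0,t).
\]
The welfare from the other goods is at most $|t|_1$ when $v\ne v_0$. Hence the revenue is at most $C_0+\mathcal A_\mu(U(v_0,\cdot),x(v_0,\cdot))$.

\paragraph{Lower bound.} Take any mechanism $(U,x)$ for $\mathcal F$. Subtracting $U(0)$ from $U$ on $[0,R]^m$ does not decrease $\mathcal A_\mu$, so we may assume $0\le U(t)\le|t|_1$ there. Offer its options, together with the bundle of all $m+1$ goods at price $v_2$. The buyer takes the bundle when $v\ge a(t):=v_2-|t|_1+U(t)$, and $a(t)\in[v_1,v_2]$. If $U'$ is the new utility function, then
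\[
\E_v[vz-U']=a(t)\Pr[v\ge a(t)]-U(t)=v_0-U(t).
\]
At $v=v_0$ the buyer receives $x(t)$. At $v=v_2$, which has probability $v_0/v_2\ge1-\mu-mR/v_1$, she receives everything. So the revenue is at least $C_0+\mathcal A_\mu(U,x)-\tau/2$. The two bounds prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:couple}}

Let $\alpha=L^{-C'}$ for a large constant $C'$. In this proof, $O^*(\cdot)$ hides a factor $L^{O(1)}$ whose exponent does not depend on $C'$. Set $\mu=\tau=\alpha^3$ and $R=\alpha^{-5}$.

\paragraph{The distribution.} Data good $j$ has value $\alpha^{-2}+s_j$, where $s\sim\nu$. Control good $k\in\{0,\dots,K\}$ has value $R-y_k$. Let $\phi_k=1-\alpha c_k'$, which is nonincreasing and equals $1+O^*(\alpha)$. The law of $y_k$ is proportional to the measure with
\begin{itemize}
\item mass $1$ at $y_k=R$ (the good is \emph{absent});
\item mass $\alpha\pi$ at $y_k=0$ (the good is \emph{high});
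\item density $\alpha^3\pi\phi_k(y_k)$ on $(0,D]$ (the good is \emph{low}).
\end{itemize}
Below, unmarked integrals are over the product of these measures and $\nu$. Its total mass $\Omega$ lies in $[1,2]$.

Write $z_k$ for the allocation of control good $k$, and $x$ for the allocation of the data goods. The discounted welfare is $\alpha^{-2}\sum_{k\text{ not absent}}z_k+\alpha|x|_1+O^*(\alpha^3)$. Up to a constant independent of the mechanism, $\Omega\mathcal A_\mu$ therefore equals $B+O^*(\alpha^3)$, where
\[
B=\int\Big(\alpha^{-2}\sum_{k\text{ low}}z_k-\alpha^{-2}\sum_{k\text{ high}}(1-z_k)+\alpha|x|_1-U\Big).
\]
Let $B_I$ be the part of this integral on which $I$ is the set of control goods that are not absent.

\paragraph{From a mechanism to branches.} Let $\tilde u_k(s)$ and $x^k(s)$ be the utility and the data allocation when $k$ is high and all other control goods are absent. The oscillation of $\tilde u_k$ on $\mathcal S$ is at most $D/2$. Hence
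\[
u_k=\tilde u_k-\big(\max_{\mathcal S}\tilde u_k-D\big)^+
\]
defines a branch, and $u_k\le\min(\tilde u_k,D)$. If the shift is positive, then $u_k\ge D/2$. In either case, $c_k(u_k)\le c_k(\min(\tilde u_k,D))$. We claim that
\begin{align}
B_\emptyset&\le\alpha\textstyle\sum_j\kappa_j,\label{eq:B0}\\
B_{\{k\}}&\le\alpha^2\pi\big(\E_\nu[|x^k|_1-c_k(u_k)]+c_k(0)\big)+O^*(\alpha^3),\label{eq:B1}\\
B_{\{k,l\}}&\le\alpha^2\pi^2\big(D-\E_\nu\max(u_k,u_l)\big)+O^*(\alpha^3),\label{eq:B2}\\
\textstyle\sum_{|I|\ge3}B_I&\le O^*(\alpha^3).\label{eq:B3}
\end{align}

For \eqref{eq:B0}, let $s^{(j)}$ be $s$ with coordinate $j$ replaced by $H_j$. If $s_j\le Q$, then \eqref{eq:IC} and $U\ge0$ give $x_j(s)\le U(s^{(j)})$. Thus $\E_\nu x_j\le\kappa_j+\E_\nu U/\kappa_j$. Now use $\alpha\sum_j1/\kappa_j\le1$.

For \eqref{eq:B1}, fix $s$ and put $a=\min(\tilde u_k(s),D)$. The contribution of $s$ is at most
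\[
\alpha\pi\Big(\alpha|x^k|_1-\tilde u_k+\int_0^D\phi_kz_k\,dy_k\Big)+O^*(\alpha^3).
\]
The integral $\int_0^Dz_k\,dy_k$ is the drop in utility from $y_k=0$ to $y_k=D$, so it is at most $a$. Since $\phi_k$ is positive and nonincreasing,
\[
\int_0^D\phi_kz_k\,dy_k\le\int_0^a\phi_k\,dy_k=a-\alpha\big(c_k(a)-c_k(0)\big).
\]
This gives \eqref{eq:B1}.

For \eqref{eq:B2}, fix $s$ and let $u_{kl}$ be the utility when both goods are high. The contribution of $s$ is at most
\[
\alpha^2\pi^2\Big(\int_0^Dz_k\,dy_k+\int_0^Dz_l\,dy_l-u_{kl}\Big)+O^*(\alpha^3),
\]
where the other good is high in each integral. Both integrals are at most $D$. As $U$ is nondecreasing, the first is also at most $u_{kl}-\tilde u_l$, and the second is at most $u_{kl}-\tilde u_k$. The bracket is therefore at most $D-\max(u_k,u_l)$.

For \eqref{eq:B3}, the types with $|I|\ge3$ have mass $O^*(\alpha^3)$. Those among them with a low good have mass $O^*(\alpha^5)$.

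\paragraph{From branches to a mechanism.} Given any branches, offer the null option and the following options.
\begin{itemize}
\item For each $k$ and $s'\in\mathcal S$, offer control good $k$ with the data outcome $x^k(s')$. Price it so that a type with data $s'$ and with $k$ high has utility $u_k(s')$.
\item Offer each such option with one more control good, for a surcharge of $R-D$.
\end{itemize}
Also let the buyer add to any option further control goods at price $R$ each. Let her add to the null option any data goods, each at its maximum value. These additions never increase her utility, so on the support
\[
U=\max\Big\{0,\ \max_k(u_k(s)-y_k),\ \max_{k\ne l}(u_k(s)+D-y_k-y_l)\Big\}\le2D.
\]
Break ties so that $s'=s$ and every high good is allocated. Ties can further be broken so that the following holds.
\begin{itemize}
\item If $I=\emptyset$, then $U=0$ and $x_j=\one[s_j=H_j]$.
\item If $I=\{k\}$, then the buyer takes good $k$ and $x^k(s)$ exactly when $y_k\le u_k(s)$.
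\item If $I=\{k,l\}$ and one of the two goods is high, then she takes both. If both are high, her utility is $D+\max(u_k,u_l)$.
\end{itemize}
Thus \eqref{eq:B0}--\eqref{eq:B3} all hold with equality, up to $O^*(\alpha^3)$.

\paragraph{Conclusion.} The right-hand sides sum to $\alpha^2\pi J$ plus a constant, up to $O^*(\alpha^3)$. Hence the branches of a $\tau$-optimal mechanism satisfy $J\ge\sup J-O^*(\alpha)$. The error is at most $\delta$ when $C'$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:embed}}

Let $H=Q^{C_1}$ for a large constant $C_1$, and choose $Q_0$ after $C_1$. In this proof, $O^*(\cdot)$ hides a factor $Q^{O(1)}$ whose exponent does not depend on $C_1$.

Let $\bar\E$ denote expectation under $\gamma$ conditioned on $[-Q,Q]^d$. For Lipschitz $f$, integration by parts gives
\begin{equation}\label{eq:stein}
\bar\E[s_jf]=\bar\E[\chi(s_j)\,\partial_jf],\qquad \chi(a)=1-e^{(a^2-Q^2)/2}\in[0,1].
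\end{equation}
Moreover, $\bar\E[1-\chi(s_j)]\le e^{-Q}$ for large $Q$.

\paragraph{The coupled problem.} Set
\[
H_j=jH,\quad \frac{\kappa_j}{1-\kappa_j}=\frac1{H^5j(j-\frac12)},\quad D=4d^2H,\quad \pi=\frac{2\omega}H,\quad \delta=H^{-3}.
\]
Under $\nu$, a coordinate that is not at its atom $H_j$ is a standard Gaussian conditioned on $[-Q,Q]$. The probability $\nu_0$ that no coordinate is at its atom is at least $1-4H^{-5}$. Put
\[
T=2dQ,\quad \eta=\frac1{8d},\quad w_k=(\tfrac12,\dots,\tfrac12)+\eta a_k,\quad T_k=T-\eta\theta_k,\quad b_{kj}=jHw_{kj}.
\]
By the choice of $\eta$, we have $b_{k1}<\dots<b_{kd}$. The costs are
\begin{align*}
c_0(u)&=(u-T)^2-\frac{2\lambda_0}H(u-T),\\
c_k(u)&=\frac{(u-T_k)^2}{4d}+H^4\sum_{i=1}^d(u-b_{ki})^+\qquad(1\le k\le K).
\end{align*}
These data satisfy Definition~\ref{def:coupled}. Fix a $\delta$-optimal solution.

\paragraph{Step 1: Branches $1,\dots,K$ are nearly affine.} Fix $k\ge1$. Let $\hat u(s)=T_k+\ip{w_k}s$ and $e_k=u_k-\hat u$. We show that
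\begin{equation}\label{eq:pin}
\bar\E e_k^2=O^*(1/H).
\end{equation}
Write $\Phi(u,x)=\E_\nu[|x|_1-c_k(u)]$, and define
\[
f_j(\xi)=\xi-\frac1{Hj(j-\frac12)}\sum_i(jH\xi-b_{ki})^+.
\]
To the left of $w_{kj}$, at most $j-1$ terms of the sum are positive. To the right, at least $j$ are. The slope of $f_j$ is thus at least $1/(2j-1)$ on the left and at most $-1/(2j-1)$ on the right. Hence
\[
f_j(\xi)\le f_j(w_{kj})-\frac{|\xi-w_{kj}|}{2d}.
\]

For $s\in[-Q,Q]^d$, \eqref{eq:IC} and $u_k\ge0$ give $u_k(s^{(j)})\ge jHx^k_j(s)-Q$, where $s^{(j)}$ has coordinate $j$ replaced by $H_j$. The event that only coordinate $j$ is at its atom has probability $\nu_0\kappa_j/(1-\kappa_j)$. On these events we keep the second term of $c_k$, and on the event with no atom we keep the first. All other costs are nonnegative, so
\begin{equation}\label{eq:up}
\Phi(u_k,x^k)\le\nu_0\Big(\sum_jf_j(w_{kj})-\frac{\bar\E|x^k-w_k|_1}{2d}-\frac{\bar\E(u_k-T_k)^2}{4d}\Big)+O^*(1/H).
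\end{equation}

The pair $(\hat u,w_k)$ is also a branch. On $[-Q,Q]^d$ we have $\hat u<b_{k1}$ and $\hat u(s^{(j)})=b_{kj}+O^*(1)$. The quadratic cost at types with an atom contributes $O^*(H^{-3})$. Types with two or more atoms have probability $O(H^{-10})$ and cost $O^*(H^5)$. Therefore
\begin{equation}\label{eq:down}
\Phi(\hat u,w_k)\ge\nu_0\Big(\sum_jf_j(w_{kj})-\frac{\bar\E\ip{w_k}s^2}{4d}\Big)-O^*(1/H).
\end{equation}

Replacing $u_k$ by $\hat u$ raises each maximum in $J$ by at most $\hat u$, since all branches are nonnegative. This costs at most $\pi K\E_\nu\hat u=O^*(1/H)$. Combining \eqref{eq:up}, \eqref{eq:down} and $\delta$-optimality gives
\[
2\bar\E|x^k-w_k|_1+\bar\E e_k^2+2\bar\E[e_k\ip{w_k}s]\le O^*(1/H).
\]
Now $\nabla e_k=x^k-w_k$ almost everywhere. By \eqref{eq:stein}, $|\bar\E[e_k\ip{w_k}s]|\le\bar\E|x^k-w_k|_1$. This proves \eqref{eq:pin}.

\paragraph{Step 2: Branch $0$ solves a regression problem.} Let $Z=\sum_js_j$, and write
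\[
u_0=T+\frac Z2+\frac VH,\qquad u_k=T+\frac Z2+\Delta_k,\qquad \Delta_k=\eta(\ip{a_k}s-\theta_k)+e_k.
\]
Hold branches $1,\dots,K$ fixed, and view $J$ as a function of branch $0$. The terms involving this branch are $O^*(H^2)$ pointwise. Replacing $\E_\nu$ by $\bar\E$ in them therefore costs $O^*(H^{-3})$. By \eqref{eq:stein}, $\bar\E|x^0|_1$ is within $de^{-Q}$ of $\bar\E[Zu_0]$. Since $\bar\E Z=0$,
\[
\bar\E[Zu_0-c_0(u_0)]=\tfrac14\bar\E Z^2-H^{-2}\,\bar\E[V^2-2\lambda_0V].
\]
Also $\pi\max(u_0,u_k)=\pi(T+Z/2)+2\omega H^{-2}\max(V,H\Delta_k)$, and
\[
\max(V,H\Delta_k)=H\Delta_k^++V\one[\Delta_k<0]+R_k(V),\qquad 0\le R_k(V)\le|V|\,\one\big[H|\Delta_k|\le|V|\big].
\]
Let $\tilde\lambda=\lambda_0-\omega\sum_k\one[\Delta_k<0]$. Uniformly over the choice of branch $0$, we obtain
\begin{equation}\label{eq:reg}
J=\mathrm{const}-H^{-2}\Big(\bar\E(V-\tilde\lambda)^2+2\omega\sum_k\bar\E R_k(V)\Big)+O^*(H^{-3}).
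\end{equation}

Call $s\in[-Q,Q]^d$ \emph{bad} if, for some $k$, either $|e_k|>H^{-1/3}$ or $\eta|\ip{a_k}s-\theta_k|\le2H^{-1/3}$. By \eqref{eq:pin}, Markov's inequality and the boundedness of the Gaussian density, bad points have probability $O^*(H^{-1/3})$. At all other points, $\tilde\lambda=\lambda$ and $H|\Delta_k|\ge H^{2/3}$ for every $k$. In particular, $\bar\E(\tilde\lambda-\lambda)^2=O^*(H^{-1/3})$.

Let $W$ be as in the theorem. On $\mathcal S$, the function $T+Z/2+W/H$ takes values in $[0,D]$ and has subgradients in $[0,1]^d$, so it defines a branch. On $[-Q,Q]^d$ we have $|W|=O^*(1)$, so $R_k(W)$ vanishes except at bad points. Now \eqref{eq:reg}, $\delta$-optimality and $R_k(V)\ge0$ give
\[
\bar\E(V-\tilde\lambda)^2\le\bar\E(W-\tilde\lambda)^2+O^*(H^{-1/3}).
\]
The triangle inequality in $L^2$ then yields
\begin{equation}\label{eq:final}
\bar\E(V-\lambda)^2\le\bar\E(W-\lambda)^2+O^*(H^{-1/6}).
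\end{equation}
We choose $C_1$ so that the last term is at most $1/(2Q)$.

\paragraph{Step 3: Back to revenue.} Apply Lemma~\ref{lem:couple} and then Lemma~\ref{lem:amp}. This gives $d+K+2$ independent goods with values at most $Q^{O(1)}$, where exponents may now depend on $C_1$. Every mechanism whose revenue is within $Q^{-O(1)}$ of the optimum yields a $\delta$-optimal solution. The optimum is at most $Q^{O(1)}$, so a relative loss of $Q^{-C}$ suffices for large $C$.

The resulting $V$ is a slice of $U$. As such it is defined on all of $\R^d$, and it is $H\sqrt d$-Lipschitz. The functions $V,W,\lambda$ are bounded by $Q^{O(1)}(1+|s|)$, and $\gamma$ has mass at most $2de^{-Q^2/2}$ outside $[-Q,Q]^d$. For $Q\ge Q_0$, replacing $\bar\E$ by $\E_\gamma$ in \eqref{eq:final} thus costs at most $1/(2Q)$. Finally, divide all values by a common upper bound. This preserves relative revenue and slices. \qed

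\subsection{Proof of Proposition~\ref{prop:sep}}

\paragraph{Proof of (a).} Let $\xi(s)$ be the subgradient inherited by the slice, and let
\[
S(s,s')=V(s)-V(s')-\ip{\xi(s')}{s-s'}.
\]
By Lemma~\ref{lem:slack}, $S=\sum_{i=1}^rS_i$ with $S_i\ge0$ of rank at most $\rho+1$. Draw $s=(G,g,h)$ and $s'=(G',g',h')$ independently from $\gamma$, and put $\Psi(s,s')=g'^\top Gh'$. Write $\xi_{ab}$ for the coordinate of $\xi$ that corresponds to $G_{ab}$. Gaussian integration by parts gives
\begin{equation}\label{eq:mom}
\E S=\E\ip{\xi(s)}s=\E[VP_2],\qquad \E[S\Psi]=-\sum_{a,b}\E[\xi_{ab}(s')g'_ah'_b]=-\E[VP_3].
\end{equation}
In particular, $\E[VP_2]\ge0$. Since $0\le S\le2L_0|s-s'|$, we also have $\|S\|_2\le3L_0\sqrt d$.

For every matrix $M$ of Frobenius norm $1$,
\begin{equation}\label{eq:hyp}
\|\ip MG\|_q\le\sqrt q,\qquad\|g^\top Mh\|_q\le q.
\end{equation}
The first is the Gaussian moment bound. For the second, condition on $h$ to get $\sqrt q\,\big\||Mh|\big\|_q$. Minkowski's inequality in $L^{q/2}$ then gives $\big\||Mh|\big\|_q^2\le\sum_a\|(Mh)_a\|_q^2\le q$.

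The $S_i$ need not be measurable, so we pass to a finite space. As $S$ has finite rank and $q$ is even, the quantities $\E S$, $\E S^2$, $\E[S\Psi]$ and all norms in \eqref{eq:hyp} are determined by the $\gamma$-integrals of finitely many functions. The mean of an integrable vector lies in the convex hull of its range. We may therefore replace $\gamma$ by a finitely supported probability measure that preserves all these quantities.

Let $q'=q/(q-1)$. For any functions $F(s)$ and $\Gamma(s')$, the Cauchy--Schwarz inequality, H\"older's inequality and \eqref{eq:hyp} give
\begin{equation}\label{eq:rank1}
|\E[F\Gamma\Psi]|\le\|\E[FG]\|_{\mathrm F}\,\|\E[\Gamma g'h'^\top]\|_{\mathrm F}\le q^{3/2}\|F\|_{q'}\|\Gamma\|_{q'}.
\end{equation}
By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Apply it to the span of the functions $S_i(s,\cdot)$ in $L^{q'}$. We obtain
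\[
S_i(s,s')=\sum_{l\le\rho+1}F_l(s)\Gamma_l(s'),\qquad\|\Gamma_l\|_{q'}\le1,\qquad|F_l(s)|\le\|S_i(s,\cdot)\|_{q'}.
\]
By \eqref{eq:rank1}, $|\E[S_i\Psi]|\le(\rho+1)q^{3/2}\|S_i\|_{q'}$. H\"older's inequality and the nonnegativity of the $S_i$ give
\[
\sum_i\|S_i\|_{q'}\le r^{1/q}\Big(\E\sum_iS_i^{q'}\Big)^{1/q'}\le e\|S\|_{q'}\le e\|S\|_1^{1-2/q}\|S\|_2^{2/q}\le e^2(1+\E S).
\]
Together with \eqref{eq:mom}, this proves (a).

\paragraph{Proof of (b).} Define
\[
W(G,g,h)=\max_{|y|\le1,\ |z|\le1}\Big\{\ip gy+\ip hz+\tfrac1{32}y^\top Gz\Big\}.
\]
This function is nonnegative, convex, positively homogeneous and $2$-Lipschitz. We use the standard bounds $\sqrt{N/2}\le\E|g|\le\sqrt N$, and $\E\|G\|\le2\sqrt N$ for the operator norm \cite[Theorem 7.3.1]{Ver}. By homogeneity,
\[
\E[WP_2]=\E\ip{\nabla W}s=\E W\le3\sqrt N.
\]
The Gaussian Poincar\'e inequality gives $\E W^2\le9N+4\le16N$.

Let $(y,z)$ attain the maximum. Comparison with $(g/|g|,h/|h|)$ shows that the nonnegative numbers $|g|-\ip gy$ and $|h|-\ip hz$ sum to at most $\|G\|/16$. Hence
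\[
\ip gy\ip hz\ge|g||h|-\tfrac1{16}\|G\|(|g|+|h|).
\]
The right-hand side has expectation at least $N/2-N/4$. The gradient of $W$ in $G$ is $yz^\top/32$ almost everywhere. Integration by parts gives $\E[WP_3]=\frac1{32}\E[\ip gy\ip hz]\ge N/128$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $C$ be the constant of Theorem~\ref{thm:embed}. Put $N=\lfloor\varepsilon^{-1/(10C)}\rfloor$ and $Q=N^{10}$, so that $Q^{-C}\ge\varepsilon$. We take $\varepsilon_0$ small enough that $N$ is large. All norms below are in $L^2(\gamma)$. Let
\[
\lambda^*=P_3-\frac{\sqrt N}{1000}P_2.
\]

\paragraph{A threshold network close to $\lambda^*$.} We have the identity
\[
24abc=\sum_{\sigma,\sigma'\in\{\pm1\}}\sigma\sigma'(a+\sigma b+\sigma'c)^3.
\]
It expresses $\lambda^*$ as a sum of at most $7N^2$ terms $\varphi(\ip as)$. Here $a$ is a unit vector, and $\varphi(v)$ is $\pm\frac{\sqrt3}8v^3$ or $-\frac{\sqrt N}{1000}(v^2-1)$.

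In each term, clip the argument to $[-N,N]$ and round the value down to a multiple of $\omega=N^{-3}$. This changes the term by at most $2\omega$ in norm. Up to a null set, the result is a step function with $O(N^6)$ jumps of size $\pm\omega$. Up to a constant, an upward jump at $\theta$ is $-\omega\one[\ip as<\theta]$ and a downward jump is $-\omega\one[\ip{-a}s<-\theta]$. We obtain a threshold network $\lambda$ of complexity $Q$ with $\|\lambda-\lambda^*\|\le1$.

Let $\mathcal F$ be the distribution given by Theorem~\ref{thm:embed}. It has at most $3Q\le m$ goods. Pad it to $m$ goods with goods of value zero, which changes neither the optimal revenue nor the conclusion of that theorem.

\paragraph{The lower bound.} Suppose that a pricing rule with an $(r,\rho)$-lift earns at least $(1-\varepsilon)\OPT(\mathcal F)$. Let $V$ be the slice given by Theorem~\ref{thm:embed}.

The function $W$ of Proposition~\ref{prop:sep}(b) satisfies
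\[
\E_\gamma[\lambda W]\ge\frac N{128}-\frac{3N}{1000}-4\sqrt N\ge\frac N{300}.
\]
Compare $V$ with $aW$, where $a=1/4800$. This gives
\[
\|V\|^2-2\E_\gamma[\lambda V]\le16a^2N-\frac{2aN}{300}+1=-\frac{aN}{300}+1.
\]
The left-hand side is at least $\|V\|^2-2\|V\|-2\E_\gamma[\lambda^*V]\ge-1-2\E_\gamma[\lambda^*V]$. So $\E_\gamma[\lambda^*V]\ge aN/600-1\ge\sqrt N/1000$. Equivalently,
\[
\E_\gamma[VP_3]\ge\frac{\sqrt N}{1000}\big(1+\E_\gamma[VP_2]\big).
\]
The slice $V$ is $Q^C$-Lipschitz, so Proposition~\ref{prop:sep}(a) applies with $q=O(\log r+\log N)$. It yields
\[
(\rho+1)(\log r+\log N)^{3/2}=\Omega(\sqrt N).
\]
Hence $\rho+\log r=\Omega(N^{1/5})$, and the theorem holds with $c=1/(60C)$. \qed

\end{document}
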